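# DISCRETE PIECEWISE MONOTONIC APPROXIMATION ON A PARTIAL ORDER BY A SEPARABLE DISTANCE FUNCTION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Let $n$ measurements be indexed by a partially ordered set, for instance by points of $\mathbb R^d$. We seek values that have at most $k$ monotonic sections along every chain and that minimize a sum of functions of the errors. For totally ordered data and strictly convex functions, Demetriou reduced this problem to monotonic calculations by dynamic programming. We remove both hypotheses, assuming only that best monotonic approximations to subsets of the data exist. The sections may now be chosen in exponentially many ways even when $k=2$. Nevertheless, a characterization theorem shows that finding them is equivalent to minimizing a convex function of $2n$ variables. For every $k$, a randomized algorithm finds a global minimum with high probability by $O(n^3)$ monotonic calculations and polynomially many other operations. A deterministic algorithm uses polynomially many of both. For fixed $d$ and polynomially bounded integer data and weights, the least sum of squares is attained within a factor $1+\varepsilon$ in expected time $(n/\varepsilon)^{1+o(1)}$, uniformly in $k$. In contrast, if scattered planar data are constrained only along horizontal and vertical lines, the weighted least squares problem is NP-hard for $k=2$.

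*Key words and phrases.* Data smoothing, piecewise monotonic approximation, partial order, submodular function, network flow.

## 1. INTRODUCTION

The theory of monotonic approximation has long been developed on partial orders, because most measured quantities depend on several variables (see Robertson, Wright, and Dykstra [19]). Piecewise monotonic approximation has been studied mainly in one variable. Demetriou and Powell [10] solved the least squares case. Demetriou [8] treated sums of strictly convex functions and proved that, despite the many local minima, polynomially many monotonic calculations give a global minimum. Here we show that this conclusion needs neither a total order nor convexity.

Throughout, "increasing" and "decreasing" are meant in the weak sense. As in [8], let $\mathbb Y(k,r)$ be the set of sequences of length $r$ for which there are integers $1=t_0\le t_1\le\dots\le t_k=r$ such that the sequence increases on $[t_{m-1},t_m]$ for odd $m$ and decreases there for even $m$. Let $P=\{1,\dots,n\}$ carry a partial order $\preceq$. We call $\mathbf y\in\mathbb R^n$ *feasible*, and write $\mathbf y\in\mathbb Y(k,P)$, if

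$$
(y_{i_1},\dots,y_{i_r})\in\mathbb Y(k,r)\quad\text{for every chain } i_1\prec\dots\prec i_r. \tag{1.1}
$$

For a total order this is the constraint of [8], and for $k=1$ it is the constraint of isotonic regression. Feasible vectors are known in property testing as *$k$-monotone functions* (Canonne et al. [6], Black [3]). For example, take a function on $\mathbb R^d$ that increases in each variable, and apply to its values a univariate function with $k$ monotonic sections, the first increasing. The result is feasible for the componentwise order. Every vector is feasible when $k\ge n$, so in operation counts we assume $k\le n$.

Given data $\boldsymbol\varphi\in\mathbb R^n$ and functions $h_i:\mathbb R\to\mathbb R$, a *best* or *optimal approximation* minimizes

$$
\Phi(\mathbf y)=\sum_{i=1}^n h_i(\varphi_i-y_i) \tag{1.2}
$$

over $\mathbb Y(k,P)$. We denote the least value by $\gamma(k)$. For $S\subseteq P$, let $\alpha(S)$ and $\beta(S)$ be the least values of $\sum_{i\in S}h_i(\varphi_i-y_i)$ over vectors that are, respectively, increasing and decreasing on $S$ in the induced order. Both are zero when $S$ is empty. Our only standing assumption is

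**(A)** *the minima that define $\alpha(S)$ and $\beta(S)$ are attained for every $S$.*

It holds whenever each $h_i$ is lower semicontinuous and tends to infinity in both directions, and hence in the setting of [8]. A *monotonic calculation* returns one number $\alpha(S)$ or $\beta(S)$ with a minimizing vector. Arithmetic operations and comparisons on real numbers have unit cost.

For a total order, the method of [8] makes $O(n)$ passes of a monotonic algorithm, each of which treats many ranges of data. In our count this amounts to $O(n^2)$ monotonic calculations. Later work includes the binary search algorithms of Demetriou [9] and the unimodal algorithms of Stout [22]. These methods rely on the fact that a chain has only $n+1$ initial segments. An $a\times a$ grid has $\binom{2a}{a}$ lower sets, and a general order has up to $2^n$.

On partial orders, the case $k=1$ has almost linear algorithms for $l_p$ norms (Chen et al. [7]), and Bach [1] treats nonconvex $h_i$ by discretization and submodular minimization. When $k=2$ and $\mathbf y$ may take only two given values, the problem is to find an order-convex subset of greatest weight. This was solved by Gröflin [13] and by Queyranne and Wolsey [18]. We know of no earlier polynomial method for real-valued approximations on a general partial order with $k\ge2$, even for least squares.

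In §2 we prove under (A) that the problem is equivalent to a convex minimization in $2n$ variables, whatever the value of $k$, and we give a necessary and sufficient condition for a global minimum. In §3 this yields a randomized algorithm that uses $O(n^3)$ monotonic calculations. Section 4 shows that optimal sections for different $k$ can be chosen to interlace, and derives a deterministic polynomial algorithm. Section 5 concerns points of $\mathbb R^d$ with $d$ fixed, and continuous $h_i$ that increase away from zero. There a single network flow calculation, whose size does not depend on $k$, gives a nearly optimal approximation. Section 6 discusses the scope of the results. The Appendix shows that the problem can become NP-hard if (1.1) is required on only some of the chains.

## 2. THE FUNDAMENTAL CONVEX FORMULATION

We first replace the turning points $t_m$ by integer variables that make sense on a partial order. A *labelling* is a vector $\ell\in\mathbb Z^n$ with $\ell_i\le\ell_j$ whenever $i\preceq j$. Its *sections* are the possibly empty sets $S_m(\ell)=\{i:\ell_i=m\}$. We say that $\mathbf y$ *conforms* to $\ell$ if it increases on each odd section and decreases on each even section. Let $\mathcal L[a,b]$ be the set of labellings with values in $[a,b]$. Inequalities between vectors, addition of a scalar, the minimum $\wedge$ and the maximum $\vee$ are taken componentwise.

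We order $\Lambda=\mathbb Z\times\mathbb R$ totally by

$$
(m,v)\le(m',v')\iff m<m',\ \text{ or }\ m=m'\text{ and }(-1)^m(v-v')\ge0. \tag{2.1}
$$

Thus $\Lambda$ is a succession of copies of the real line, in alternating directions. A vector $\ell\in\mathbb Z^n$ is a labelling to which $\mathbf y$ conforms exactly when $i\mapsto(\ell_i,y_i)$ is an increasing map from $P$ to $\Lambda$.

The next lemma is a real-valued counterpart of the representation of $k$-monotone Boolean functions as parities of monotone ones (see Blais et al. [4]).

**Lemma 1.** *A vector $\mathbf y$ lies in $\mathbb Y(k,P)$ if and only if it conforms to some $\ell\in\mathcal L[1,k]$.*

*Proof.* First let $P$ be the chain $1\prec\dots\prec r$, the case $r=1$ being trivial. Membership of $\mathbb Y(k,r)$ means that there are integers $1\le e_1\le\dots\le e_{r-1}\le k$ with $(-1)^{e_i}(y_i-y_{i+1})\ge0$. Given these, take $\ell_i=e_i$ for $i<r$ and $\ell_r=e_{r-1}$. Conversely, given $\ell$, take $e_i=\ell_i$ if $\ell_i=\ell_{i+1}$. Otherwise let $e_i$ be one of $\ell_i$ and $\ell_i+1$ that has a suitable parity.

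For a general $P$, the "if" part follows by restriction to chains. For the converse, let $\mathbf y$ be feasible, and visit the points in an order compatible with $\preceq$. Define $u_j=(\ell_j,y_j)$, where $\ell_j$ is the least positive integer that makes $u_j\ge u_i$ for all $i\prec j$. The map $u$ is increasing, so it remains to prove $\ell_j\le k$.

Starting at $j$, move repeatedly to a strict predecessor with the greatest value of $u$, until a minimal point is reached. This gives a chain $i_1\prec\dots\prec i_r=j$. By the first paragraph, $\mathbf y$ conforms on this chain to a labelling $\ell'$ with values in $[1,k]$. We have $\ell_{i_1}=1\le\ell'_{i_1}$. If $\ell_{i_{s-1}}\le\ell'_{i_{s-1}}$, then

$$
(\ell'_{i_s},y_{i_s})\ge(\ell'_{i_{s-1}},y_{i_{s-1}})\ge u_{i_{s-1}}=\max_{i\prec i_s}u_i,
$$

so $\ell_{i_s}\le\ell'_{i_s}$ by minimality. Induction gives $\ell_j\le k$. $\square$

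The least value of $\Phi$ among vectors that conform to $\ell$ is

$$
F(\ell)=\sum_{m\text{ odd}}\alpha(S_m(\ell))+\sum_{m\text{ even}}\beta(S_m(\ell)). \tag{2.2}
$$

Hence a best approximation exists, and

$$
\gamma(k)=\min\{F(\ell):\ell\in\mathcal L[1,k]\}. \tag{2.3}
$$

We call a minimizer in (2.3) an *optimal labelling*. Splitting off the last section gives, for a chain, the recurrence of [8, Theorem 1] written with disjoint ranges. For a general order that recurrence would run over all lower sets, so we use the following property instead. Its proof is the lattice argument of Topkis [24], applied in $\Lambda$. Related exchanges on a chain occur in [8, Lemmas 4 and 5].

**Lemma 2.** *For all labellings $\ell$ and $\ell'$,*

$$
F(\ell\wedge\ell')+F(\ell\vee\ell')\le F(\ell)+F(\ell'),\qquad F(\ell+2)=F(\ell). \tag{2.4}
$$

*Proof.* Let $\mathbf y$ and $\mathbf y'$ attain $F(\ell)$ and $F(\ell')$, and put $u_i=(\ell_i,y_i)$ and $u_i'=(\ell_i',y_i')$. The maps $i\mapsto\min(u_i,u_i')$ and $i\mapsto\max(u_i,u_i')$ into $\Lambda$ are increasing. Their first components are $\ell\wedge\ell'$ and $\ell\vee\ell'$, so their second components $\mathbf y^-$ and $\mathbf y^+$ conform to these labellings. For each $i$, the pair $(y_i^-,y_i^+)$ is a permutation of $(y_i,y_i')$. Therefore $\Phi(\mathbf y^-)+\Phi(\mathbf y^+)=\Phi(\mathbf y)+\Phi(\mathbf y')$, which gives the inequality. The equation is immediate from (2.2). $\square$

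We now count the turns of the two kinds separately. Associate with $\ell$ the point

$$
z(\ell)=(\mathbf p,\mathbf q)\in\mathbb Z^{2n},\qquad p_i=\lfloor\ell_i/2\rfloor,\quad q_i=\lfloor(\ell_i-1)/2\rfloor.
$$

Then $\ell=1+\mathbf p+\mathbf q$ and $z(\ell+2)=z(\ell)+1$. This map is an order isomorphism from the labellings onto the integer solutions of

$$
q_i\le p_i\le q_i+1\quad(i\in P),\qquad p_i\le p_j,\quad q_i\le q_j\quad(i\preceq j). \tag{2.5}
$$

Let $\Omega_k\subset\mathbb R^{2n}$ be the polytope defined by (2.5) and by

$$
0\le q_i\le\lfloor(k-1)/2\rfloor,\qquad p_i\le\lfloor k/2\rfloor\qquad(i\in P). \tag{2.6}
$$

Its integer points correspond to $\mathcal L[1,k]$.

Each constraint bounds a coordinate, or a difference of two coordinates, by an integer. Therefore, if $w\in\Omega_k$, the vector $\lfloor w+\theta\rfloor$ satisfies (2.5) for every real $\theta$, and it satisfies (2.6) for $0\le\theta<1$. Let $\ell(w,\theta)$ be the corresponding labelling, and define

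$$
G(w)=\int_0^1F(\ell(w,\theta))\,d\theta,\qquad w\in\Omega_k. \tag{2.7}
$$

We have $G(z(\ell))=F(\ell)$ for $\ell\in\mathcal L[1,k]$, and

$$
\int_0^1\lfloor w+\theta\rfloor\,d\theta=w. \tag{2.8}
$$

In the new coordinates, Lemma 2 says that $F$ is L-convex in the sense of Murota [17], and (2.7) is the extension of Lovász [15] adapted to such functions. The passage from L-convexity to Lemma 3 and Theorem 1 is classical and rests on the greedy argument of Edmonds [11]. We give it in full because Algorithm 1 uses the construction.

**Lemma 3.** *For every $w\in\Omega_k$ there is an affine function $M_w$ on $\mathbb R^{2n}$ such that $M_w\le G$ on $\Omega_k$ and $M_w(w)=G(w)$. The function $M_w$ and all the values $F(\ell(w,\theta))$, $0\le\theta<1$, can be obtained by at most $5n$ monotonic calculations and polynomially many other operations.*

*Proof.* As $\theta$ goes from $0$ to $1$, the labelling $\ell(w,\theta)$ increases from $\ell(w,0)$ to $\ell(w,0)+2$. We refine this sequence into unit steps. If $\ell\le\ell'$ are distinct labellings, choose a maximal point $i$ of $\{i:\ell_i<\ell'_i\}$ and raise $\ell_i$ by one. The result is a labelling, because $\ell_j=\ell_j'\ge\ell_i'>\ell_i$ for $j\succ i$. We thus obtain labellings

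$$
\ell^0\le\ell^1\le\dots\le\ell^{2n}=\ell^0+2
$$

that include all the $\ell(w,\theta)$, $0\le\theta\le1$, and in which each step raises one label by one.

Each step raises one coordinate of $z(\ell^s)$ by one, and each of the $2n$ coordinates is raised exactly once. Hence there is a unique affine $M_w$ with $M_w(z(\ell^s))=F(\ell^s)$ for $0\le s\le2n$. Its coefficients are the differences $F(\ell^{s+1})-F(\ell^s)$. The value $F(\ell^0)$ needs at most $n$ monotonic calculations, and each step changes two sections. This gives the count.

The coefficients sum to $F(\ell^0+2)-F(\ell^0)=0$. Therefore, if we extend the sequence to all $s\in\mathbb Z$ by $\ell^{s+2n}=\ell^s+2$, the function

$$
E(\ell)=F(\ell)-M_w(z(\ell))
$$

vanishes at every $\ell^s$. It also satisfies the inequality in (2.4), since $M_w(z(\ell))$ is a sum of functions of single labels.

Fix a labelling $\ell$ and put $a^s=\ell\wedge\ell^s$. If $a^{s+1}\ne a^s$, then $\ell_i\ge\ell_i^{s+1}$ at the point $i$ where $\ell^s$ and $\ell^{s+1}$ differ. In that case

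$$
a^{s+1}\wedge\ell^s=a^s,\qquad a^{s+1}\vee\ell^s=\ell^{s+1},
$$

and (2.4) gives $E(a^s)\le E(a^{s+1})$. Thus $E(a^s)$ increases with $s$. Since $a^s=\ell^s$ for large negative $s$ and $a^s=\ell$ for large positive $s$, we conclude that $E(\ell)\ge0$.

By (2.7) and (2.8), every $w'\in\Omega_k$ now satisfies

$$
G(w')\ge\int_0^1M_w(\lfloor w'+\theta\rfloor)\,d\theta=M_w(w'),
$$

with equality when $w'=w$. $\square$

**Theorem 1.** *Let $P$ be any finite partial order, and let* (A) *hold.*

(i) *The function $G$ is convex and piecewise linear on $\Omega_k$. Its least value is $\gamma(k)$, and its set $K$ of minimizers is the convex hull of the points $z(\ell)$ with $\ell$ optimal. If $w\in K$, then every $\ell(w,\theta)$, $0\le\theta<1$, is optimal.*

(ii) *A vector $\mathbf y$ is a best approximation from $\mathbb Y(k,P)$ if and only if there is $\ell\in\mathcal L[1,k]$ such that $\mathbf y$ is a best increasing approximation on each odd section of $\ell$, a best decreasing approximation on each even section, and*

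$$
F(\ell)\le F(\ell')\quad\text{for all }\ell'\in\mathcal L[1,k]\text{ with }\ \ell\le\ell'\le\ell+2\ \text{ or }\ \ell-2\le\ell'\le\ell. \tag{2.9}
$$

*Proof.* By Lemma 3, $G$ is the maximum of the functions $M_w$. Only finitely many of these occur, because there are finitely many sequences $\ell^0,\dots,\ell^{2n}$ with $\ell^0\in\mathcal L[1,k]$. So $G$ is convex and piecewise linear.

Each labelling $\ell(w,\theta)$ with $0\le\theta<1$ occurs on an interval of values of $\theta$ of positive length. Hence $G(w)\ge\gamma(k)$, with equality exactly when all these labellings are optimal. In that case (2.8) expresses $w$ as a convex combination of their points. Conversely, $K$ is convex and contains $z(\ell)$ for every optimal $\ell$. This proves (i).

If $\mathbf y$ is optimal, it conforms to some $\ell\in\mathcal L[1,k]$, and $\gamma(k)=\Phi(\mathbf y)\ge F(\ell)\ge\gamma(k)$. Equality throughout gives the conditions in (ii).

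Conversely, these conditions make $\mathbf y$ feasible with $\Phi(\mathbf y)=F(\ell)$. Suppose that $F(\ell)>\gamma(k)$. Move from $z(\ell)$ towards a point of $K$, to a point $w$ with $0<\|w-z(\ell)\|_\infty<\frac12$. By convexity $G(w)<F(\ell)$, so $F(\ell(w,\theta))<F(\ell)$ for some $\theta\in[0,1)$. The vector $\lfloor w+\theta\rfloor$ lies between $z(\ell)-1$ and $z(\ell)$ if $\theta\le\frac12$, and between $z(\ell)$ and $z(\ell)+1$ otherwise. This contradicts (2.9). $\square$

The number $k$ enters the convex problem only through the bounds (2.6). The next section takes advantage of this.

## 3. THE SEARCH FOR THE INTEGER VARIABLES

We use the following consequence of the main theorem of Jiang [14]. Let a convex function on $\mathbb R^N$ have as its set of minimizers a polytope $K\subseteq[-R,R]^N$ with integer vertices. Suppose that an oracle, given $w$, reports that $w\in K$ if this is so, and otherwise returns $c$ with $c^T(w'-w)>0$ for all $w'\in K$. Then a randomized algorithm finds an integer point of $K$ with high probability. It uses $O(N(N+\log R))$ oracle calls and a number of arithmetic operations polynomial in $N$ and $\log R$.

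Lemma 3 does not tell us whether $w\in K$. We avoid this question by recording the best labelling met.

**Algorithm 1** (Best approximation by convex minimization).

*Step 0.* Set $\ell^*=(1,\dots,1)$. Start Jiang's algorithm with $N=2n$ and $R=n$, and answer each query $w$ by Step 1 or Step 2. Go to Step 3 when that algorithm stops, cannot continue, or exceeds its bounds on calls or operations.

*Step 1.* If $w\notin\Omega_k$, return the inward normal of a violated constraint.

*Step 2.* If $w\in\Omega_k$, calculate $M_w$. Replace $\ell^*$ by a labelling with least $F$ among $\ell^*$ and the $\ell(w,\theta)$, $0\le\theta<1$. Go to Step 3 if $\nabla M_w=0$, and otherwise return $-\nabla M_w$.

*Step 3.* If Jiang's algorithm has produced an integer point of $\Omega_k$ whose labelling is better than $\ell^*$, replace $\ell^*$ by it.

*Step 4.* Form $\mathbf y$ by one monotonic calculation on each nonempty section of $\ell^*$. $\square$

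**Theorem 2.** *Under* (A), *for every partial order on $n$ points and every $k$, Algorithm 1 returns a feasible vector that is a best approximation with high probability. It uses $O(n^3)$ monotonic calculations and a number of other operations polynomial in $n$.*

*Proof.* The maximum of the $M_w$ is a Lipschitz convex function on $\mathbb R^{2n}$. Adding a sufficiently large multiple of the distance to $\Omega_k$ gives a convex function whose set of minimizers is the polytope $K$ of Theorem 1. The vertices of $K$ are integer points of $[0,n]^{2n}$.

The answers of Step 1 are valid because $K\subseteq\Omega_k$. If $w\in\Omega_k\setminus K$ and $w'\in K$, then

$$
M_w(w')\le G(w')<G(w)=M_w(w),
$$

so $\nabla M_w\neq0$ and the answer of Step 2 is valid too. Thus the run agrees with a run under a valid oracle until a point of $K$ is queried. If that happens, $\ell^*$ becomes optimal by Theorem 1(i), and it remains so. Hence Algorithm 1 can fail only when Jiang's algorithm fails under a valid oracle.

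There are $O(n^2)$ queries, and each needs at most $5n$ monotonic calculations. The remaining steps need $O(n)$ more. $\square$

## 4. MONOTONICITY PROPERTIES OF THE SECTIONS

Optimal labellings for neighbouring values of $k$ are closely related. This allows the number of sections to be increased one at a time.

**Theorem 3.** *Let* (A) *hold, and let $k'\in\{k+1,k+2\}$. For every optimal $\ell\in\mathcal L[1,k]$ there is an optimal $\ell''\in\mathcal L[1,k']$ with*

$$
\ell\le\ell''\le\ell+2. \tag{4.1}
$$

*Further, $\gamma(k)-\gamma(k+2)$ is a decreasing function of $k\ge1$.*

*Proof.* Suppose that $a\le a'$ and $b\le b'$, and take minimizers of $F$ on $\mathcal L[a,b]$ and $\mathcal L[a',b']$. Their minimum lies in $\mathcal L[a,b]$ and their maximum lies in $\mathcal L[a',b']$. By (2.4), these are again minimizers on the respective sets.

Let $\ell'$ be optimal in $\mathcal L[1,k']$. By this observation, so is $\ell'\vee\ell$. Now $\ell+2$ minimizes $F$ on $\mathcal L[3,k+2]$, and $k'\le k+2$. A second application shows that $\ell''=(\ell'\vee\ell)\wedge(\ell+2)$ is optimal in $\mathcal L[1,k']$. It satisfies (4.1).

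Finally, take minimizers on $\mathcal L[1,k+3]$ and $\mathcal L[3,k+2]$, whose values are $\gamma(k+3)$ and $\gamma(k)$. Their minimum lies in $\mathcal L[1,k+2]$ and their maximum lies in $\mathcal L[3,k+3]$. Hence

$$
\gamma(k+2)+\gamma(k+1)\le\gamma(k+3)+\gamma(k),
$$

which is the last assertion. $\square$

On a chain, let $t_m$ and $t''_m$ count the points with labels at most $m$ in $\ell$ and $\ell''$. Then (4.1) reads $t''_m\le t_m\le t''_{m+2}$. The case $k'=k+2$, $m=k-1$ is the counterpart of [8, Theorem 3]. Other ordering relations on a chain are studied in [9, 10].

**Algorithm 2** (Best approximations with $1,2,\dots,k$ sections).

*Step 0.* Set $m=1$ and $\ell^{(1)}=(1,\dots,1)$.

*Step 1.* Form the approximation that attains $F(\ell^{(m)})$. Stop if $m=k$.

*Step 2.* Put $\bar\ell_i=\min(\ell^{(m)}_i+2,\,m+1)$. Let $\ell^{(m+1)}$ minimize $F$ over the labellings between $\ell^{(m)}$ and $\bar\ell$. Increase $m$ by one and go to Step 1. $\square$

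For Step 2 we use a result of Schrijver [20]. Consider a family of subsets of a finite set $X$ that contains $\emptyset$ and $X$ and is closed under union and intersection. Suppose that the smallest member containing each element is known. Then a submodular function on the family can be minimized deterministically, with numbers of evaluations and arithmetic operations polynomial in $|X|$.

**Theorem 4.** *Under* (A), *Algorithm 2 finds best approximations from all of $\mathbb Y(1,P),\dots,\mathbb Y(k,P)$ deterministically, with numbers of monotonic calculations and other operations polynomial in $n$. For least squares with positive weights, the total number of arithmetic operations is polynomial in $n$ alone.*

*Proof.* By Theorem 3 and induction, each $\ell^{(m)}$ is optimal. In Step 2, represent $\ell$ by the set

$$
X(\ell)=\{(i,s)\in P\times\mathbb Z:\ell_i^{(m)}<s\le\ell_i\}.
$$

These are subsets of $X(\bar\ell)$, which has at most $2n$ elements. Union and intersection correspond to $\vee$ and $\wedge$, so $F$ is submodular on this family by Lemma 2. The smallest member containing $(i,s)$ is obtained from $\ell^{(m)}$ by replacing $\ell_j^{(m)}$ with $\max(\ell_j^{(m)},s)$ for all $j\succeq i$. Thus Schrijver's result applies.

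Step 2 is executed $k-1<n$ times, and each evaluation of $F$ needs at most $n$ monotonic calculations. A weighted least squares monotonic calculation on any partial order takes $O(n^4)$ operations (Maxwell and Muckstadt [16]; Spouge, Wan, and Wilbur [21]). $\square$

## 5. DATA IN A FIXED NUMBER OF VARIABLES

In this section $P$ is given by distinct points $x_1,\dots,x_n\in\mathbb R^d$, ordered componentwise, and $d$ is fixed. We first solve a problem with step function costs exactly. We then approximate the $h_i$ by step functions.

Let $V=\{v_1<\dots<v_L\}$, and let $g_i:V\to\mathbb Z$ satisfy $|g_i|\le C$, where $C\ge1$. Each $g_i$ is specified by $g_i(v_1)$ and by the positions and sizes of its *jumps*, which are the nonzero differences $g_i(v_{s+1})-g_i(v_s)$. Let $N$ be $n$ plus the total number of jumps. The problem is to

$$
\text{minimize }\sum_{i=1}^ng_i(y_i)\quad\text{over }\mathbf y\in\mathbb Y(k,P)\cap V^n. \tag{5.1}
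$$

Put $T=2L$. Let $\omega:\mathbb Z\to V$ have period $T$ and take the values $v_1,\dots,v_L,v_L,\dots,v_1$ at $0,1,\dots,T-1$. The map $m\mapsto(\lfloor m/L\rfloor+1,\omega(m))$ is an order isomorphism from $\mathbb Z$ onto $\mathbb Z\times V\subset\Lambda$. Call $u\in\mathbb Z^n$ *admissible* if it is increasing on $P$ and has values in $[0,kL-1]$. By Lemma 1, the vectors allowed in (5.1) are exactly those with $y_i=\omega(u_i)$ for an admissible $u$.

For $1\le a<T$ put $\Delta_{ia}=g_i(\omega(a))-g_i(\omega(a-1))$, and let $J=\{(i,a):\Delta_{ia}\ne0\}$. Then $|J|\le2N$. Since $\omega(T)=\omega(T-1)$, counting the integers in $[1,u_i]$ that are congruent to $a$ modulo $T$ gives

$$
\sum_ig_i(\omega(u_i))=\sum_ig_i(v_1)+\sum_{(i,a)\in J}\Delta_{ia}(\pi_{ia}+1),\qquad \pi_{ia}=\Big\lfloor\frac{u_i-a}{T}\Big\rfloor. \tag{5.2}
$$

So the objective is linear in $\pi$, and the number of variables does not depend on $k$.

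**Lemma 4.** *A vector $\pi\in\mathbb Z^J$ arises in* (5.2) *from an admissible $u$ if and only if, for all $(i,a),(j,b)\in J$,*

$$
\begin{aligned}
&-1\le\pi_{ia}\le\lfloor(kL-1-a)/T\rfloor,\\
&\pi_{ia}\le\pi_{jb}&&\text{if }i\preceq j\text{ and }a\ge b,\\
&\pi_{ia}\le\pi_{jb}+1&&\text{if }i\preceq j.
\end{aligned} \tag{5.3}
$$

*In that case one may take*

$$
u_j=\max\big(\{0\}\cup\{T\pi_{ia}+a:(i,a)\in J,\ i\preceq j\}\big). \tag{5.4}
$$

*Proof.* Let $u$ be admissible. The first line of (5.3) follows from $0\le u_i\le kL-1$. If $i\preceq j$, then $u_i-a\le u_j-b+T$, and $u_i-a\le u_j-b$ when $a\ge b$. These give the other two lines.

Conversely, assume (5.3). The vector (5.4) is increasing, and the first line of (5.3) makes it admissible. For $(j,b)\in J$ we have $u_j\ge T\pi_{jb}+b$. It remains to show that every term in (5.4) is less than $T(\pi_{jb}+1)+b$. For the term $0$ this follows from $\pi_{jb}\ge-1$ and $b\ge1$. For a term with $a\ge b$ it follows from $\pi_{ia}\le\pi_{jb}$ and $a<T$. For a term with $a<b$ it follows from $\pi_{ia}\le\pi_{jb}+1$. $\square$

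We solve this linear problem through its dual network. Frank [12] used potentials in a similar way for unions of antichains, and the auxiliary vertices below follow the idea of Stout [23].

Two algorithms are needed for networks with $m$ arcs.

- Suppose that the demands and capacities are integers bounded by $U\ge2$, and that the costs are integers bounded in modulus by $W\ge2$. Then a minimum-cost flow can be found in time $m^{1+o(1)}\log U\log W$ (van den Brand et al. [5, Theorem 1.1]).
- With such costs and no negative cycle, shortest distances from a source can be found in expected time $O(m\log^8m\log W)$ (Bernstein, Nanongkai, and Wulff-Nilsen [2]).

**Lemma 5.** *For fixed $d$, problem* (5.1) *can be solved exactly in expected time $N^{1+o(1)}\log(2C)$, uniformly in $k$.*

*Proof.* Take two lists of points in $\mathbb R^D$, of total length $O(N)$. Consider the pairs $(\xi,\xi')$, with $\xi$ from the first list and $\xi'$ from the second, that satisfy $\xi\le\xi'$. We claim that this set of pairs is a union of products $A\times A'$ with $\sum(|A|+|A'|)=O(N\log^DN)$.

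For $D=0$ one product suffices. Otherwise sort all entries by their first coordinate, placing entries of the first list first in case of ties, and split them into halves. Treat each half recursively. A pair with $\xi$ in the upper half and $\xi'$ in the lower half violates $\xi\le\xi'$. Pairs with $\xi$ in the lower half and $\xi'$ in the upper half satisfy the inequality in the first coordinate, and are treated in dimension $D-1$. The claim follows by induction, and the construction takes time $O(N\log^{D+1}N)$.

Apply it to the second line of (5.3), using the points $(x_i,-a)$, and to the third line, using the points $x_i$. The constraints of one nonempty product have the form $\pi_s\le\pi_t+c$ for all $s\in A$ and $t\in A'$, where $c\in\{0,1\}$. Replace them by $\pi_s\le\sigma$ for $s\in A$ and $\sigma\le\pi_t+c$ for $t\in A'$, with a new variable $\sigma$. Write the first line of (5.3) in terms of differences from a further variable $\pi_0$, normalized to zero. Give $\pi_0$ the objective coefficient that makes all the coefficients sum to zero.

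We now have a feasible and bounded linear program with $O(N\log^{d+1}N)$ constraints of the form $\pi_t-\pi_s\le c_{st}$, where the $c_{st}$ are integers of modulus at most $n$. Its dual is an uncapacitated minimum-cost flow problem. It has an arc $s\to t$ of cost $c_{st}$ for each constraint, and its supplies are the objective coefficients. A basic optimal flow is bounded by $\sum|\Delta_{ia}|\le4NC$, so imposing this capacity does not change the optimal value. Find an optimal flow by [5].

The residual network of this flow in the uncapacitated problem has no negative cycle. Join a new source to every vertex at zero cost, and find the shortest distances by [2]. They are integers and satisfy all the constraints, with equality on arcs that carry flow. After the distance at $\pi_0$ is subtracted, they are optimal by complementary slackness.

Finally, evaluate (5.4) by one more product decomposition, between $J$ and $P$, taking one maximum for each product. By (5.2) and Lemma 4, the vector with components $\omega(u_i)$ solves (5.1). $\square$

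Let $I=[\min_i\varphi_i,\max_i\varphi_i]$ and $f_i(v)=h_i(\varphi_i-v)$. We shall use the fact that applying one increasing function to all components of a feasible vector preserves feasibility.

**Theorem 5.** *Let $d$ be fixed. Let each $h_i$ be continuous, decreasing on $(-\infty,0]$ and increasing on $[0,\infty)$, with $h_i(0)=0$. Suppose that the endpoints of each interval $\{v\in I:f_i(v)\le c\}$, $c\ge0$, are available at unit cost, and that $f_i\le B$ on $I$. Let $0<\varepsilon\le1$, $\eta>0$ and $\rho=\log(2+nB/\eta)$. Then, for every $k$, a vector $\mathbf y\in\mathbb Y(k,P)$ with*

$$
\Phi(\mathbf y)\le(1+\varepsilon)\gamma(k)+\eta
$$

*can be found in expected time $(n\rho/\varepsilon)^{1+o(1)}\rho$.*

*Proof.* Moving each component to the nearest point of $I$ preserves monotonicity and feasibility, and does not increase any $f_i$. Hence (A) holds by compactness, and there is an optimal $\mathbf y^*\in I^n$.

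Put $\delta=\eta/n$, $b_0=0$ and $b_{t+1}=\lfloor(1+\varepsilon)b_t\rfloor+1$. Let $\tau\ge1$ be least with $\delta b_\tau\ge B$. Since $b_t\ge(1+\varepsilon)^{t-1}$ for $t\ge1$, we have $\tau=O(\rho/\varepsilon)$. Also $b_\tau\le2B/\delta+1$. Define nested closed intervals and step functions by

$$
I_{it}=\{v\in I:f_i(v)\le\delta b_t\}\quad(0\le t\le\tau),\qquad g_i(v)=\min\{b_t:v\in I_{it}\}.
$$

If $g_i(v)=b_{t+1}$, then $f_i(v)>\delta b_t$. Therefore

$$
f_i\le\delta g_i\le(1+\varepsilon)f_i+\delta\quad\text{on }I. \tag{5.5}
$$

Let $V$ consist of the endpoints of all the $I_{it}$. Each $g_i$ has at most $2\tau$ jumps on $V$, so Lemma 5 gives a solution $\mathbf y$ of (5.1) within the stated time.

Round each component of $\mathbf y^*$ down to $V$. The result is feasible. No component leaves any interval $I_{it}$, so no $g_i$ increases. Hence, by (5.5),

$$
\Phi(\mathbf y)\le\delta\sum_ig_i(y_i)\le\delta\sum_ig_i(y_i^*)\le(1+\varepsilon)\gamma(k)+\eta.\qquad\square
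$$

**Corollary.** *Fix $d$ and $\kappa>0$, and let $h_i(\theta)=w_i|\theta|^\kappa$, with $\kappa$th roots available at unit cost. Let the data be integers and the weights positive integers, all of modulus $n^{O(1)}$. Then, for every $k$ and $0<\varepsilon\le1$, a feasible $\mathbf y$ with $\Phi(\mathbf y)\le(1+\varepsilon)\gamma(k)$ can be found in expected time $(n/\varepsilon)^{1+o(1)}$.*

*Proof.* A feasible vector with $\Phi<2^{-\kappa}$ has all its errors less than $\frac12$ in modulus. Rounding it to the nearest integers shows that $\boldsymbol\varphi$ is feasible. Thus either $\gamma(k)=0$ or $\gamma(k)\ge2^{-\kappa}$.

Apply Theorem 5 with $\varepsilon/2$ and $\eta=2^{-\kappa}\varepsilon/2$, so that $\rho=O(\log(2n/\varepsilon))$. If all errors of the resulting vector are less than $\frac12$ in modulus, return $\boldsymbol\varphi$, which is then feasible. This always happens when $\gamma(k)=0$. Otherwise $\eta\le\varepsilon\gamma(k)/2$, and the vector itself has the required accuracy. $\square$

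## 6. CONCLUDING REMARKS

The reduction of piecewise monotonic approximation to polynomially many monotonic calculations holds on every finite partial order, and for every separable objective that satisfies (A). It comes from the two relations (2.4), which use no convexity of the $h_i$. The form of the $h_i$ affects only the cost of a monotonic calculation, and for arbitrary nonconvex functions we make no claim about that cost.

For exact approximation of univariate data by strictly convex functions, the special algorithms of [8, 9, 10] remain faster than Algorithms 1 and 2. Our gain in exact computation is the wider class of problems. The almost linear bound of §5 covers univariate data as well, but it gives a nearly optimal value rather than an exact minimum. All the bounds are theoretical, and we have not tested the algorithms numerically.

One might prefer to constrain bivariate data only along the coordinate directions. The Appendix shows that Theorem 4 has no analogue for that problem on scattered points, unless NP-hard problems can be solved in polynomially many operations.

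## APPENDIX. CONSTRAINTS ALONG ROWS AND COLUMNS ONLY

**Proposition.** *Let data in $\{0,1\}$, with positive integer weights, be given at finitely many rational points of the plane. It is NP-hard to find the least weighted sum of squared errors subject to the condition that the values along each horizontal line and each vertical line lie in $\mathbb Y(2,\cdot)$.*

*Proof.* We reduce from minimum vertex cover. Take a graph with vertices $1,\dots,\nu$ and edges $1,\dots,\mu$, where $\mu\ge1$, and let $c$ be the least size of a cover. Put $H=5\mu$ and $W=16H\nu^3$. Place the data as follows.

- For each vertex $i$, place the datum $1$ with weight $H$ at $(-i,i)$ and at $(\mu+i,i)$. These are the *ends* of row $i$.
- For each edge $e$ joining $i<j$, place the datum $0$ with weight $1$ at $(e,i)$ and at $(e,j)$. Between them, place the datum $0$ with weight $W$ at $(e,\,i+e/(\mu+1))$.

Only the rows $1,\dots,\nu$ and the columns $1,\dots,\mu$ contain more than one point. Let $\Phi^*$ be the optimal value.

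Given a cover, assign the value $1$ to every left end and to the whole row of each vertex outside the cover. Assign $0$ elsewhere. Each row is decreasing and each column contains at most one $1$, so this assignment is feasible. A least cover gives $\Phi^*\le Hc+2\mu<H(c+\frac12)$. The cover by all vertices gives $\Phi^*\le H\nu$.

The last bound shows that an optimal approximation is at most $\delta=1/(4\nu)$ at every point of weight $W$. In a sequence from $\mathbb Y(2,\cdot)$, the middle one of any three terms is at least the smaller of the other two. Hence, for each edge $e$ joining $i$ and $j$, the value at $(e,i)$ or at $(e,j)$ is at most $\delta$. For the same reason, so is the value at one end of the corresponding row. The rows with such an end therefore form a cover, and

$$
\Phi^*\ge Hc(1-\delta)^2\ge H(c-\tfrac12).
$$

Thus $c=\lfloor\Phi^*/H+\frac12\rfloor$. $\square$

## BIBLIOGRAPHY

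1. F. Bach, *Efficient algorithms for non-convex isotonic regression through submodular optimization*, Adv. Neural Inform. Process. Systems **31** (2018); arXiv:1707.09157.
2. A. Bernstein, D. Nanongkai, and C. Wulff-Nilsen, *Negative-weight single-source shortest paths in near-linear time*, Proc. 63rd IEEE FOCS, 2022.
3. H. Black, *Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions*, Proc. RANDOM, 2024; arXiv:2310.12375.
4. E. Blais, C. L. Canonne, I. C. Oliveira, R. A. Servedio, and L.-Y. Tan, *Learning circuits with few negations*, Proc. RANDOM, 2015.
5. J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford, *A deterministic almost-linear time algorithm for minimum-cost flow*, Proc. 64th IEEE FOCS, 2023; arXiv:2309.16629.
6. C. L. Canonne, E. Grigorescu, S. Guo, A. Kumar, and K. Wimmer, *Testing $k$-monotonicity*, Proc. ITCS, 2017; arXiv:1609.00265.
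7. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva, *Maximum flow and minimum-cost flow in almost-linear time*, Proc. 63rd IEEE FOCS, 2022; arXiv:2203.00671.
8. I. C. Demetriou, *Discrete piecewise monotonic approximation by a strictly convex distance function*, Math. Comp. **64** (1995), 157–180.
9. I. C. Demetriou, *A binary search algorithm for univariate data approximation and estimation of extrema by piecewise monotonic constraints*, J. Global Optim. **82** (2022), 691–726.
10. I. C. Demetriou and M. J. D. Powell, *Least squares smoothing of univariate data to achieve piecewise monotonicity*, IMA J. Numer. Anal. **11** (1991), 411–432.
11. J. Edmonds, *Submodular functions, matroids, and certain polyhedra*, Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.
12. A. Frank, *On chain and antichain families of a partially ordered set*, J. Combin. Theory Ser. B **29** (1980), 176–184.
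13. H. Gröflin, *Path-closed sets*, Combinatorica **4** (1984), 281–290.
14. H. Jiang, *Minimizing convex functions with rational minimizers*, J. ACM **70** (2023), no. 1; arXiv:2007.01445.
15. L. Lovász, *Submodular functions and convexity*, Mathematical Programming: The State of the Art, Springer, Berlin, 1983, pp. 235–257.
16. W. L. Maxwell and J. A. Muckstadt, *Establishing consistent and realistic reorder intervals in production-distribution systems*, Oper. Res. **33** (1985), 1316–1341.
17. K. Murota, *Discrete convex analysis*, SIAM, Philadelphia, 2003.
18. M. Queyranne and L. A. Wolsey, *Modeling poset convex subsets*, CORE Discussion Paper 2015/49, Louvain-la-Neuve, 2015.
19. T. Robertson, F. T. Wright, and R. L. Dykstra, *Order restricted statistical inference*, Wiley, Chichester, 1988.
20. A. Schrijver, *A combinatorial algorithm minimizing submodular functions in strongly polynomial time*, J. Combin. Theory Ser. B **80** (2000), 346–355.
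21. J. Spouge, H. Wan, and W. J. Wilbur, *Least squares isotonic regression in two dimensions*, J. Optim. Theory Appl. **117** (2003), 585–605.
22. Q. F. Stout, *Unimodal regression via prefix isotonic regression*, Comput. Statist. Data Anal. **53** (2008), 289–297.
23. Q. F. Stout, *Isotonic regression for multiple independent variables*, Algorithmica **71** (2015), 450–470.
24. D. M. Topkis, *Minimizing a submodular function on a lattice*, Oper. Res. **26** (1978), 305–321.
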